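# Acceleration by Error-Feedback One-Bit Over-the-Air Aggregation: Exact Local Rate Exponents for Strongly Convex Losses in the Large-Network Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *error-feedback one-bit broadband digital aggregation* (EFOBDA), each edge device transmits the sign of its error-corrected gradient, and the server takes a plain descent step along the received sum. The designers of EFOBDA suggested that it can converge faster than unquantized aggregation. We determine how much faster for smooth strongly convex losses with large condition number $\kappa$. We assume that the devices observe the global gradient plus i.i.d. noise, and we study the worst-case local linear rate in the limit of many devices. Under Gaussian gradient noise, the best rate over all constant learning rates and feedback strengths is $\Theta(\kappa^{-3/4})$. Unquantized gradient descent has exponent $1$ with a constant learning rate, and $0.7864\ldots$ with the best predetermined schedule. If the devices add a suitable intermittent dither, the rate of EFOBDA becomes $\Theta(\kappa^{-1/2})$, the optimal order for first-order methods, although no momentum step is used. Both results rest on an exact formula for the linear response of the one-bit feedback loop. After a warm-up, both rates also hold for polynomially many devices over a noisy fading channel, down to an explicit floor, provided that the gradient noise or dither is large relative to the initial error.

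**Index Terms:** Over-the-air computation, federated learning, error feedback, acceleration, lower bounds.

## I. Introduction

*Over-the-air federated edge learning* (Air-FEEL) uses the superposition of radio signals to add up the updates of many devices at once. The updates may be sent in analog form [2] or with one bit per entry [3]. Liu, Liu, Zhu, Shi and Zhong [1] combined one-bit transmission with error feedback [4] and introduced a feedback strength $\beta$. They called the scheme EFOBDA. Their Remarks 1 and 2 state that, for suitable $\beta$, it converges faster than Air-FEEL without quantization.

The argument in [1] does not settle this claim. It compares two upper bounds at the same learning rate $\eta$, whereas the effective learning rate of EFOBDA is $\eta/\beta$. It also assumes that the quantizer is contractive, which fails for the unscaled sign because $\|\operatorname{sign}(a)-a\|$ does not vanish as $a\to0$. We therefore ask whether quantization helps once both schemes are tuned. With many devices, the unquantized scheme becomes gradient descent, which is already order-optimal on smooth nonconvex losses [5]. Hence we study smooth strongly convex losses.

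Existing analyses of error feedback treat compression as a loss. For contractive compressors, the tight worst-case rates in [6] are no better than those of gradient descent. The accelerated schemes in [7], [8] add explicit momentum. The over-the-air lower bounds in [9] concern encoders without memory.

Acceleration by simple methods has also been studied without quantization. Gradient descent with a constant learning rate needs order $\kappa$ rounds per digit of accuracy. The silver schedule [10] reduces this to $\kappa^{\log_{1+\sqrt2}2}\approx\kappa^{0.7864}$, and this exponent was recently shown to be optimal for predetermined schedules [11], [12]. Heavy-ball momentum with constant parameters cannot improve the order $\kappa$, because it cycles [13]. No deterministic first-order method improves the order $\sqrt\kappa$ [14].

This paper places EFOBDA on that scale. The contributions are as follows.

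- **Linear response:** We compute exactly how the mean output of the one-bit feedback loop responds to a small gradient. The response is that of a random delay, whose law is determined by the gradient noise.
- **Convergence analysis:** Near the minimizer and with enough devices, EFOBDA converges at a rate of order $\kappa^{-3/4}$ under Gaussian noise, and $\kappa^{-1/2}$ with an intermittent dither.
- **Lower bound:** Under Gaussian noise, no constant pair $(\eta,\beta)$ gives the large-network limit a local rate of larger order than $\kappa^{-3/4}$. Three-dimensional losses suffice to show this.

Several tools come from earlier work. The feedback loop is a delta modulator, analyzed for inputs with independent increments by Fine [15]. Its state is an oscillating random walk [16], and we use a factorization in the style of Spitzer [17]. Smoothing a relay by dither is classical [18], and random delays were related to momentum in [19]. Our stability proof uses the off-by-one quadratic constraint of [20]. The polygonal loss in our lower bound is the construction of [13].

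*Organization*: Section II describes the model. Section III derives the linear response and the convergence bounds. Section IV optimizes the parameters and gives the lower bound. Section V concludes, and the longer proofs are in the Appendix.

## II. System Model

### A. Learning Model

A server and $K$ devices minimize a loss $F:\mathbb R^q\to\mathbb R$. In round $t\ge0$, the server broadcasts the model $w_t$ and device $k$ obtains a stochastic gradient $g_{k,t}$. Starting from $e_{k,0}=0$, the device computes
$$u_{k,t}=\frac1\beta g_{k,t}+e_{k,t},\qquad e_{k,t+1}=u_{k,t}-\operatorname{sign}(u_{k,t}),\tag{1}$$
where the sign acts entrywise and $\operatorname{sign}(0)=1$.

### B. Communication Model

The devices transmit their signs simultaneously, and the server updates
$$w_{t+1}=w_t-\frac{\eta_t}{K}\Big(\sum_{k=1}^K h_{k,t}\operatorname{sign}(u_{k,t})+\mathsf n_t\Big),\qquad \eta_t=\eta\,\mathbf 1\{t\ge n_0\}.\tag{2}$$
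Here $h_{k,t}$ is the real effective gain, including power control, and $\mathsf n_t$ is the receiver noise. The first $n_0$ rounds form an optional warm-up. For $n_0=0$, (1)–(2) is EFOBDA as defined in [1].

### C. Basic Assumptions

The letters $c,C$ denote positive universal constants that may change between lines. We write $x\asymp y$ for $cy\le x\le Cy$.

**Assumption 1** (*Loss*). $F$ belongs to the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $w^*$ is its minimizer. The ratio $\kappa=L/\mu$ exceeds a sufficiently large universal constant.

**Assumption 2** (*Gradient Noise*). We have $g_{k,t}=\nabla F(w_t)+\sigma\xi_{k,t}$ with $\sigma>0$. The entries of the vectors $\xi_{k,t}$ are i.i.d. with the unit-variance law
$$\tfrac34\,\mathcal N(0,s^2)+\tfrac14\,\mathcal N(0,4-3s^2),\qquad 0<s\le1.\tag{3}$$

**Assumption 3** (*Channel*). The gains have mean $1$ and variance at most $\sigma_h^2$. The entries of $\mathsf n_t$ have mean $0$ and variance at most $\sigma_z^2$. All gains and noise entries are independent of each other and of the gradient noise.

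A common positive mean gain can be absorbed into $\eta$, so i.i.d. Rayleigh fading with phase compensation is covered. We use two instances of (3), each with its own time scale $\tau$.

- **Case G** (*Gaussian noise*): $s=1$ and $\tau=\kappa^{3/4}$.
- **Case D** (*intermittent dither*): $s=\kappa^{-1/2}$ and $\tau=\kappa^{1/2}$. This arises from Gaussian gradient noise of standard deviation $s\sigma$ when each entry, with probability $1/4$, also receives a Gaussian dither of variance $4(1-s^2)\sigma^2$.

## III. Acceleration by One-Bit Error Feedback

### A. The Large-Network Limit

Put $b=\beta/\sigma$ and $\gamma=\eta/\beta$. After multiplication by $b$, one entry of (1) reads
$$U_t=E_t+a_t+\xi_t,\qquad E_{t+1}=U_t-b\operatorname{sign}(U_t),\qquad E_0=0,\tag{4}$$
where $a_t$ is the corresponding entry of $\nabla F(w_t)/\sigma$. For a deterministic input $a=(a_0,a_1,\dots)$, define
$$y_t(a)=\mathbb E\operatorname{sign}(U_t).$$
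We apply $y_t$ entrywise to vector inputs. Symmetry gives $y_t(0)=0$. Let $\phi$ be the density of (3). Since the input only translates the noise,
$$|y_t(a)-y_t(a')|\le\|\phi'\|_{L^1}\sum_{j\le t}|a_j-a_j'|.\tag{5}$$

**Lemma 1.** Fix $T\ge1$ and $\delta\in(0,1)$, and let
$$\Xi^2=\frac{qT}{K}\Big(\log\frac{4KTq}{\delta}+\frac{\sigma_h^2+\sigma_z^2/K}{\delta}\Big).$$
Under Assumptions 2 and 3, with probability at least $1-\delta$, for all $t<T$,
$$w_{t+1}=w_t-\eta_t\,y_t\big(\nabla F(w_0)/\sigma,\dots,\nabla F(w_t)/\sigma\big)+\zeta_t,\qquad \|\zeta_t\|\le C\eta\,\Xi.\tag{6}$$

*Proof:* See Appendix A. $\square$

We call the recursion (6) with $\zeta_t=0$ the *large-network limit*. By (5) and Lemma 1, the iterates of EFOBDA converge to it in probability as $K\to\infty$, over every fixed number of rounds.

### B. Linear Response Analysis

The mean output is nearly linear in small inputs, and it forgets old inputs exponentially fast.

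**Lemma 2.** Let $0<b\le1$. There are numbers $H_{t,j}$ ($0\le j\le t$) and $H_n$ ($n\ge0$) such that
$$|H_{t,j}|+|H_{t-j}|\le Cs^{-2}e^{-cb^2(t-j)},\qquad |H_{t,j}-H_{t-j}|\le Cs^{-2}e^{-cb^2t}.\tag{7}$$
Moreover, if $\bar a=\max_{j\le t}|a_j|\le cs^2b^2$, then
$$\Big|b\,y_t(a)-\sum_{j\le t}H_{t,j}a_j\Big|\le Cs^{-4}b^{-2}\,\bar a\sum_{j\le t}e^{-cb^2(t-j)}|a_j|.\tag{8}$$
For $b>1$, the same holds with constants depending on $b$.

*Proof:* See Appendix B. $\square$

The limiting kernel has a closed form. Let $S_n$ be a sum of $n$ independent variables with law (3).

**Proposition 1.** For every $b>0$,
$$H(z):=\sum_{n\ge0}H_nz^n=\exp\Big(\sum_{n\ge1}\frac{z^n-1}{n}\,p_n\Big),\qquad p_n=\mathbb P(|S_n|>nb).\tag{9}$$
The numbers $\varrho_t=H_{t,t}/H_0$ are positive and tend to $1$. For any sequence $(g_j)$ with partial sums $G_j=g_0+\dots+g_j$,
$$\sum_{i\le t}\sum_{j\le i}H_{i,j}g_j=\sum_{j\le t}H_{t-j}\varrho_jG_j.\tag{10}$$

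*Proof:* See Appendix C. $\square$

By (9), $(H_n)$ is a probability distribution. To first order, the loop therefore delivers each gradient in full after a random delay.

For Gaussian noise, Craig's formula [21] gives $p_n=\mathbb E\chi^n$, where $\chi=\exp(-b^2/(2\sin^2\vartheta))$ and $\vartheta$ is uniform on $(0,\pi/2)$. Then (9) becomes
$$H_{\rm G}(z)=\exp\Big(\mathbb E\log\frac{1-\chi}{1-\chi z}\Big).\tag{11}$$
This is a geometric mean of heavy-ball filters with different momentum parameters $\chi$.

### C. Convergence Analysis

**Theorem 1.** There are universal constants $c_0,C_0>0$ with the following property. Under Assumptions 1–3, in Case G or Case D, choose
$$\beta=\frac{\sigma}{\sqrt\tau},\qquad \eta=\frac{c_0\,\sigma}{\mu\,\tau^{3/2}},\tag{12}$$
and $n_0=\lceil C_0\tau\log\kappa\rceil$. Suppose that $\|w_0-w^*\|\le R$ and $LR/\sigma+\Xi\le\kappa^{-13}$. Then, with probability at least $1-\delta$,
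$$\|w_t-w^*\|\le\kappa^6\Big(e^{-c_0(t-n_0)/(4\tau)}R+\frac{\sigma\,\Xi}{L}\Big),\qquad n_0\le t\le T.\tag{13}$$

*Proof:* See Appendix D. $\square$

Devices can meet the condition on $R$ by adding noise themselves.

**Corollary 1.** Let Assumptions 1 and 3 hold, let $\|w_0-w^*\|\le R$, and put $\sigma=2\kappa^{13}LR$. Suppose that the devices observe $\nabla F$ exactly, or with i.i.d. Gaussian noise of known standard deviation at most $s\sigma$. Let them add dither so that Case G or Case D holds. For $\varepsilon\in(0,1)$, the scheme of Theorem 1 reaches $\|w_T-w^*\|\le\varepsilon R$ with probability at least $1-\delta$ after
$$T=O\big(\tau\log(\kappa/\varepsilon)\big)$$
rounds, once $K$ exceeds a polynomial in $\kappa,q,1/\varepsilon,1/\delta,\sigma_h,\sigma_z$.

*Proof:* Choose $T$ so that the first term of (13) is at most $\varepsilon R/2$. Then choose $K$ so that $\Xi\le\varepsilon\kappa^{-19}/4$. $\square$

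**Remark 1** (*Size of the network*). The powers $\kappa^6$ and $\kappa^{-13}$ are not optimized, and the resulting $K$ is far beyond practical networks. The sharp part of Theorem 1 is the time scale $\tau$.

## IV. Optimization of the Learning Rate and Feedback Strength

### A. Problem Formulation

Fix $\mu,L,\sigma,s$ and $n_0\ge0$. We say that $(\eta,\beta)$ achieves the *local rate* $r>0$ if there are $R_0,C'>0$ such that the large-network limit satisfies
$$\|w_t-w^*\|\le C'e^{-rt}\|w_0-w^*\|\qquad(t\ge0)\tag{14}$$
for every $q$, every $F\in\mathcal F_{\mu,L}$ and every $w_0$ with $\|w_0-w^*\|\le R_0$. The constants $R_0,C'$ may depend on $\eta,\beta,r$ and the fixed parameters.

The class $\mathcal F_{\mu,L}$ is invariant under rescaling about the minimizer. Locality therefore does not reduce the question to quadratic losses. The design problem is
$$\mathbf{P1}:\qquad r^*=\sup\{r:\ \text{some }\eta,\beta>0\text{ achieve the local rate }r\}.$$

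### B. Optimal Rate

**Theorem 2.** Let Assumption 1 hold and let the gradient noise be Gaussian. For any $\sigma,\eta,\beta>0$ and any $n_0\ge0$, every achieved local rate satisfies
$$r\le C\kappa^{-3/4}.$$
This remains true if (14) is required only for $q=3$.

*Proof:* See Appendix E. $\square$

**Corollary 2.** Under Assumptions 1 and 2, for every $\sigma>0$ and every $n_0\ge0$, including the original scheme $n_0=0$,
$$r^*\asymp\kappa^{-3/4}\ \text{ in Case G},\qquad r^*\asymp\kappa^{-1/2}\ \text{ in Case D}.$$
The parameters (12) attain these orders.

*Proof:* Achievability is shown at the end of Appendix D. The converse in Case G is Theorem 2.

For Case D, note that the large-network limit is a deterministic first-order method. By [14, Corollary 3], the worst-case distance of any such method after $t$ gradient evaluations, in dimension $2t+1$, is at least $\kappa^{-1/4}(1-\kappa^{-1/2})^tR_0$. Letting $t\to\infty$ in (14) gives $r\le-\log(1-\kappa^{-1/2})$. $\square$

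**Remark 2** (*EFOBDA versus unquantized aggregation*). Without quantization, the large-network limit is gradient descent under either noise law. Its best constant learning rate gives $r=\log\frac{\kappa+1}{\kappa-1}\asymp\kappa^{-1}$. Thus the advantage suggested in [1] exists in this setting. It is a factor of order $\kappa^{1/4}$ in Case G and $\kappa^{1/2}$ in Case D. The comparison concerns the plain server update used in [1]. A server running Nesterov's method [22] on unquantized gradients also attains the order $\kappa^{-1/2}$.

**Remark 3** (*The effect of the feedback strength*). For $b\le1$, the proof of Theorem 2 identifies two obstructions. The memory of the loop forces $r\le b^2/2$. Avoiding cycles forces $\gamma L\le Cb^{-2/3}$, which limits progress along the flattest direction to a rate of order $b^{-2/3}/\kappa$. The two limits meet at $b^2=\kappa^{-3/4}$. The intermittent dither multiplies the kernel by approximately $4-3z$; see (19). This extrapolation of the gradient removes the cycling obstruction.

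## V. Conclusion

We determined the best local rate of EFOBDA on smooth strongly convex losses in the large-network limit, up to constant factors. The exponent is $3/4$ under Gaussian gradient noise and $1/2$ with an intermittent dither. In both cases, the stored quantization errors make the scheme faster than unquantized gradient descent.

The analysis requires a common mean gradient and the noise law (3). The lower bound for Gaussian noise concerns parameters that are constant after the warm-up. Heterogeneous data, general parameter schedules and the smallest network that exhibits acceleration remain open.

## Appendix

### A. Proof of Lemma 1

The input $a$ depends on the noise, so we need a bound that is uniform in $a$. Fix one entry and $K$ noise paths of length $T$. In (4),
$$U_j=\sum_{i\le j}a_i+\sum_{i\le j}\xi_i-bl$$
for an integer $l$ with $|l|\le T$ that is determined by the earlier signs. Hence all signs on all $K$ paths are determined by comparing each of the $T$ partial sums of $a$ with at most $K(2T+1)$ thresholds. The events $\{U_t\ge0\}$, indexed by $(t,a)$, thus have shatter coefficient $\mathcal S\le T(4KT)^T$.

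The Vapnik–Chervonenkis inequality [23, Theorem 12.5] states that, with probability at least $1-8\mathcal Se^{-Kx^2/32}$, all their empirical frequencies are within $x$ of their probabilities. Take a union bound over the $q$ entries. With probability at least $1-\delta/2$, the average of the transmitted sign vectors is then within $C\Xi$ of $y_t$ for all $t<T$.

The remaining error is $K^{-1}\big(\sum_k(h_{k,t}-1)\operatorname{sign}(u_{k,t})+\mathsf n_t\big)$. Its second moment is at most $q(\sigma_h^2/K+\sigma_z^2/K^2)$. Markov's inequality, applied to the sum of the squared norms over $t<T$, completes the proof. $\square$

### B. Proof of Lemma 2

Let $D(u)=u-b\operatorname{sign}(u)$, and let $Qf(x)=\mathbb Ef(D(x+\xi))$ be the transition operator of $E_t$ under zero input. Put $V(x)=\cosh(bx/4)$ and $\|f\|_V=\sup|f|/V$. We treat $b\le1$. For $b>1$, the same steps apply with constants depending on $b$.

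*1) Drift.* Since $\sinh|x|\ge\cosh x-1$, we have $V(D(u))\le e^{-b^2/4}V(u)+\sinh(b^2/4)$. Also $\mathbb EV(x+\xi)\le e^{b^2/8}V(x)$. Iterating gives
$$Q^nV\le e^{-nb^2/8}V+3.\tag{15}$$

*2) Overlap.* Let $\ell=\lceil b^{-2}\rceil$ and suppose $V(x)+V(x')\le24$, so that $|x-x'|\le C/b$. Call a round *wide* if its noise comes from the second component of (3). The waiting times $\Delta_1,\dots,\Delta_\ell$ for the first $\ell$ wide rounds have second moment $28$. With probability at least $1/2$, we therefore have $\sum\Delta_i^2\le56\ell$, and then $\sum\Delta_i\le8\ell$.

Condition on such a pattern and on the noise in all rounds other than these $\ell$. Let $Y_0=x$, and let $Y_i$ be the value of $U$ in the $i$-th wide round. Given its past, $Y_i$ is Gaussian with variance $4-3s^2\ge1$. Its mean is $Y_{i-1}$, plus a fixed sum of conditioned noises, plus a term of size at most $b\Delta_i$. Define $Y_i'$ in the same way from $x'$.

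By the chain rule, the relative entropy between the laws of $(Y_i+(1-i/\ell)(x'-x))_{i\le\ell}$ and $(Y_i')_{i\le\ell}$ is at most
$$\frac12\sum_{i=1}^\ell\Big(2b\Delta_i+\frac{|x-x'|}{\ell}\Big)^2\le C.$$
The shift vanishes at $i=\ell$. The Bretagnolle–Huber inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ now shows that $Q^{8\ell}(x,\cdot)$ and $Q^{8\ell}(x',\cdot)$ have total variation distance at most $1-p$, for a universal $p>0$.

*3) Mixing.* We follow the proof of Harris' theorem in [24]. Consider the metric
$$\mathbf 1\{x\ne x'\}\Big(1+\frac p{12}\big(V(x)+V(x')\big)\Big).$$
A maximal coupling of $8\ell$ steps contracts it in expectation by a universal factor below one. This follows from (15) when $V(x)+V(x')>24$, and from (15) and step 2 otherwise. Hence $Q$ has a unique invariant law $\pi$, with $\pi V\le3$ and
$$\|Q^nf-\pi f\|_V\le Ce^{-cb^2n}\|f\|_V.\tag{16}$$
Write $Q^nf-\pi f=Q(Q^{n-1}f-\pi f)$ and differentiate the density $\phi$. For $n\ge1$ and $|x'-x|\le1$, this gives
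$$|(Q^nf)'(x')|+|(Q^nf)''(x')|\le Cs^{-2}e^{-cb^2n}\|f\|_VV(x).\tag{17}$$
Let $\psi_0(x)=\mathbb E\operatorname{sign}(x+\xi)$ and $\psi_n=Q^n\psi_0$. For $f=\psi_0$, direct differentiation shows that (17) also holds at $n=0$.

*4) Linearization.* Let $\lambda_t$ and $\pi_t$ be the laws of $E_t$ under input $a$ and under zero input. Define
$$H_{t,j}=b\,\pi_j(\psi_{t-j}'),\qquad H_n=b\,\pi(\psi_n').$$
Then (7) follows from (15)–(17). Telescoping, and using $\psi_t(0)=0$, gives
$$(\lambda_t-\pi_t)f=\sum_{j<t}\lambda_j\big[(Q^{t-j}f)(\cdot+a_j)-Q^{t-j}f\big],$$
$$y_t(a)=\sum_{j\le t}\lambda_j\big[\psi_{t-j}(\cdot+a_j)-\psi_{t-j}\big].$$
By (17), the first identity implies
$$|(\lambda_t-\pi_t)f|\le Cs^{-2}b^{-2}\,\bar a\,\|f\|_V\max_{j<t}\lambda_jV.\tag{18}$$
Take $f=V$ and $\bar a\le cs^2b^2$. Since $\pi_jV\le4$, induction gives $\lambda_jV\le8$ for all $j\le t$.

By (17), the $j$-th term of the second identity equals $a_j\lambda_j(\psi_{t-j}')$ up to an error $Cs^{-2}e^{-cb^2(t-j)}a_j^2$. Replacing $\lambda_j$ by $\pi_j$ with the help of (18) proves (8). $\square$

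### C. Proof of Proposition 1

Let $f_j=\phi*\pi_j$ be the density of $U_j$ under zero input. For a finite signed measure $\nu$, let $\mathcal K\nu=\phi*D_\#\nu$, where $D_\#$ denotes the image under $D$. Then $f_{j+1}=\mathcal Kf_j$. An input in round $j$ translates $f_j$, so
$$H_{t,j}=b\int\operatorname{sign}\;d\,\mathcal K^{t-j}(-f_j').$$
In particular, $H_{t,t}=2bf_t(0)>0$. By (7), this tends to $H_0=2b(\phi*\pi)(0)>0$.

The density of $D_\#f_j$ is $f_j(x+b)\mathbf 1\{x>-b\}+f_j(x-b)\mathbf 1\{x<b\}$. Differentiating it, including its two jumps, gives
$$-f_{j+1}'=\mathcal K(-f_j')+f_j(0)\nu_1,\qquad \nu_1=\phi*(\delta_b-\delta_{-b}).$$
The measures $\nu_n=\mathcal K^{n-1}\nu_1$ are odd, have densities, and have total variation norm at most $2$. Put $J_0=1$ and $J_n=-\nu_n((0,\infty))$. The last display yields $H_{t,j}-H_{t,j+1}=J_{t-j}H_{j,j}$. Therefore
$$H_{t,j}=\sum_{i=j}^tJ_{t-i}H_{i,i},\qquad H_n=H_0\sum_{i\le n}J_i,$$
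where the second formula is the limit of the first. Summing these formulas gives (10). They also give $(1-z)H(z)=H_0J(z)$ for $J(z)=\sum J_nz^n$.

To find $J$, fix a small $z>0$. Let $\nu_+$ and $\nu_-$ be the restrictions of $\sum_{n\ge1}z^n\nu_n$ to the positive and negative half-lines, and put $\phi_\pm=\phi*\delta_{\pm b}$. The definition of $\nu_n$ gives
$$\nu_++\nu_-=z\phi_-*(\nu_+-\delta_0)+z\phi_+*(\nu_-+\delta_0).$$
Equivalently,
$$(\delta_0-\nu_+)*(\delta_0-z\phi_-)=(\delta_0+\nu_-)*(\delta_0-z\phi_+).$$
All four factors are close to $\delta_0$, so we may take logarithms by power series in the convolution algebra:
$$\log(\delta_0-\nu_+)-\log(\delta_0+\nu_-)=\sum_{n\ge1}\frac{z^n}{n}\big(\phi_-^{*n}-\phi_+^{*n}\big).$$
The first logarithm is carried by $(0,\infty)$ and the second by $(-\infty,0)$. Evaluating both sides on $(0,\infty)$ gives
$$\log J(z)=-\sum_{n\ge1}\frac{z^n}{n}(1-p_n).$$
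Hence $H(z)=H_0\exp(\sum_np_nz^n/n)$. Since $p_n\le2e^{-nb^2/8}$, this identity extends at least to $|z|<e^{b^2/8}$.

Finally, (4) gives $Q^n\mathrm{id}=\mathrm{id}-b\sum_{i<n}\psi_i$, where $\mathrm{id}(x)=x$. Differentiate, integrate against $\pi$, and let $n\to\infty$. By (17), we obtain $H(1)=1$, which proves (9). $\square$

### D. Proof of Theorem 1

Under (12), $b^2=1/\tau$ and $\bar\mu:=\gamma\mu=c_0b^2$. Define
$$\rho=1+\bar\mu/2,\qquad M(z)=1-(1-\bar\mu)z,\qquad A(z)=1-z+\bar\mu zH(z).$$
We take $c_0\le1/16$ sufficiently small. In steps 1 and 2, the constants $c,C$ do not depend on $c_0$.

*1) The kernel in Case D.* Here $s=b^2$. We claim that, for $|z|\le e^{b^2/16}$,
$$H(z)=(4-3z)H_{\rm G}(z)e^{\Gamma(z)},\qquad |\Gamma(z)|\le Cb\log(2/b).\tag{19}$$
Let $\Psi(x)=\mathbb P(|\mathcal N(0,1)|>x)$. By (9), the identity in (19) holds with
$$\Gamma(z)=\sum_{n\ge1}\frac{z^n-1}{n}\Gamma_n,\qquad \Gamma_n=p_n-\Psi(b\sqrt n)+(3/4)^n.$$

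Let $N$ be the number of wide rounds among $n$, and let $n\Sigma$ be the variance of $S_n$ given $N$. Then $p_n=\mathbb E\Psi(b\sqrt{n/\Sigma})$ and $N/n\le\Sigma\le4$. Moreover,
$$\mathbb E(\Sigma-1)^2\le\frac3n,\qquad \mathbb E\frac{\mathbf 1\{N\ge1\}}{\Sigma}\le\mathbb E\frac{2n}{N+1}\le8.$$
The mean value theorem gives
$$\big|\Psi(b\sqrt{n/\Sigma})-\Psi(b\sqrt n)\big|\le b\sqrt n\,e^{-nb^2/8}\,\frac{|\Sigma-1|}{\sqrt\Sigma}.$$
By Cauchy–Schwarz, the event $N\ge1$ contributes at most $5be^{-nb^2/8}$ to $|\Gamma_n|$. The event $N=0$, together with the term $(3/4)^n$, contributes
$$(3/4)^n\big[\Psi(\sqrt n/b)+1-\Psi(b\sqrt n)\big]\le2b\sqrt n\,(3/4)^n.$$
Summing over $n$ proves (19).

*2) A frequency inequality.* We show that $A$ has no zero in $|z|\le\rho$ and that, on $|z|=\rho$,
$$|A|\ge\frac{|M|}{2}\ge\frac{\bar\mu}{4},\qquad \Pi:=\operatorname{Re}\Big(\frac ML+\gamma B\Big)\ge c\gamma b^2,\quad\text{where } B=\frac{zHM}{A}.\tag{20}$$
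By conjugate symmetry, take $z=\rho e^{-i\omega}$ with $0\le\omega\le\pi$. Put $v=b^2/(b^2+\omega)$. Considering $\omega\le b^2$ and $\omega>b^2$ separately gives
$$(\sqrt v+\omega)^3\ge v(\sqrt v+\omega)\ge cb^2.\tag{21}$$
We also use $|1-xe^{-i\omega}|\asymp1-x+\omega$ for $0\le x\le1$.

Since $\chi e^{b^2/16}\le\chi^{7/8}\le1-\frac78(1-\chi)$, we have $|H_{\rm G}|\le8/7$ on the disk $|z|\le e^{b^2/16}$, and $1-\chi\rho\asymp1-\chi$. Furthermore, $b^2/3\le1-\chi\le b^2/\sin^2\vartheta$. On the circle, therefore,
$$cv\le\frac{1-\chi}{|1-\chi z|}\le\frac{Cv}{\sin^2\vartheta}.$$
Since $\log\sin\vartheta$ is integrable, (11) gives $|H_{\rm G}(z)|\asymp v$.

Next, $\arg(1-\chi z)\in[0,\pi/2)$, and
$$\frac\pi2-\arg(1-\chi z)\ge\frac{\operatorname{Re}(1-\chi z)}{|1-\chi z|}\ge\frac{c(1-\chi)}{1-\chi+\omega}.$$
When $\vartheta\le\sqrt v$, we have $\chi\le e^{-\omega/2}$, so the last expression is at least $c$. Thus, for a universal $c_1>0$,
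$$-\pi/2+c_1\sqrt v\le\arg H_{\rm G}(z)\le0.\tag{22}$$

In both cases, $|H|\le C$ on the disk $|z|\le e^{b^2/16}$. Cauchy's estimate and $H(1)=1$ give $|1-H(z)|\le C\min\{1,|1-z|/b^2\}$ on our circle. Also $|M|\ge\bar\mu/2$ and $|M|\asymp\bar\mu+\omega$. Since $A=M-\bar\mu z(1-H)$,
$$|A/M-1|\le Cc_0v.$$
For small $c_0$, this proves the first part of (20). Rouché's theorem then shows that $A$ has no zero in the disk. We also obtain $|B|\asymp v$ and $|\arg(M/A)|\le c_1\sqrt v/2$.

To bound $\Pi$, note that $\operatorname{Re}M\ge c\omega^2$.

*Case G.* Here $\gamma b^2L=c_0b^{4/3}$, and (22) gives $|\arg B|\le\pi/2-c_1\sqrt v/2+\omega$.

- If $\omega\le c_1\sqrt v/4$, then $\operatorname{Re}B\ge cv^{3/2}\ge cb^2$ by (21).
- Otherwise, (21) gives $\omega\ge cb^{2/3}$, while $\operatorname{Re}B\ge-Cv\omega\ge-Cb^2$. Hence $\Pi\ge\gamma b^2(c/c_0-C)$.

*Case D.* Here $\gamma b^2L=c_0$. Choose a universal $\omega_0\le1/10$ such that $2\omega\le\arg(4-3z)\le4\omega$ for $\omega\le\omega_0$.

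- If $\omega\le\omega_0$, then (19) and (22) give
$$-\pi/2+c_1\sqrt v/2+\omega-|\Gamma|\le\arg B\le3\omega+Cc_0+|\Gamma|.$$
Since $|\Gamma|=o(b^{2/3})$ as $\kappa\to\infty$, (21) yields $|\arg B|\le\pi/2-c(\sqrt v+\omega)$. Thus $\operatorname{Re}B\ge cb^2$.
- Otherwise, $|B|\le Cb^2$ and $\operatorname{Re}M\ge c$. Again $\Pi\ge\gamma b^2(c/c_0-C)$.

This proves (20) for small $c_0$. We now fix $c_0$, taking it also smaller than the decay constants in (7) and (8).

*3) Stability under perturbations.* Write $\|x\|_n^2=\sum_{t\le n}\rho^{2t}\|x_t\|^2$. Suppose that $x_0=d_0$ and
$$x_{t+1}=x_t-\gamma\sum_{j\le t}H_{t-j}\nabla F(w^*+x_j)+d_{t+1}\qquad(t<n).\tag{23}$$
We claim that
$$\|x\|_n\le C\tau^2\|d\|_n.\tag{24}$$

The function $f(x)=F(w^*+x)-F(w^*)-\frac\mu2\|x\|^2$ is convex and $L$-smooth, with minimum $0$ at the origin. Put
$$\mathsf p_t=\nabla f(x_t),\qquad \tilde x_t=x_t-\mathsf p_t/L,\qquad \tilde f_t=f(x_t)-\|\mathsf p_t\|^2/(2L).$$
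We use the standard inequality [22]
$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\frac1{2L}\|\nabla f(x')-\nabla f(x)\|^2.$$
Applied to pairs among $0,x_{t-1},x_t$, it gives
$$\tilde f_t\ge0,\qquad \langle\mathsf p_t,\tilde x_t\rangle\ge\tilde f_t,\qquad \langle\mathsf p_t,\tilde x_t-\tilde x_{t-1}\rangle\ge\tilde f_t-\tilde f_{t-1},$$
where $\tilde x_{-1}=0$ and $\tilde f_{-1}=0$. Since $(1-\bar\mu)\rho^2\le1$, it follows that
$$\sum_{t\le n}\rho^{2t}\big\langle\mathsf p_t,\ \tilde x_t-(1-\bar\mu)\tilde x_{t-1}\big\rangle\ge0.\tag{25}$$

Set $\mathsf p_t=d_t=0$ for $t>n$, and continue (23) with $\mu x_j+\mathsf p_j$ in place of the gradient. The generating functions satisfy $A\hat x=\hat d-\gamma zH\hat{\mathsf p}$, so $\hat x$ is analytic on $|z|\le\rho$. By Parseval's identity on $|z|=\rho$, (25) says that the mean of $\Pi\|\hat{\mathsf p}\|^2$ is at most the mean of $\operatorname{Re}\langle\hat{\mathsf p},(M/A)\hat d\rangle$.

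By (20) and Cauchy–Schwarz, $\gamma\|\mathsf p\|_n\le C\tau\|d\|_n$. The bound $|A|\ge\bar\mu/4$ now gives (24).

*4) Closing the loop.* Work on the event of Lemma 1. Let $x_t=w_{n_0+t}-w^*$ and define $d$ by (23). We prove (13) at time $n_0+n$ by induction on $n$. The case $n=0$ is immediate.

The induction hypothesis and $LR/\sigma+\Xi\le\kappa^{-13}$ imply that all earlier inputs satisfy $\bar a\le\kappa^{-7}$. Apply (7) and (8) entrywise, and then the triangle inequality. For $t<n$,
$$\begin{aligned}\|d_{t+1}\|\le{}&C\eta\Xi+C\gamma Ls^{-2}\tau e^{-ct/\tau}R\\&+C\gamma L\big(s^{-4}\tau\bar a+s^{-2}e^{-cn_0/\tau}\big)\sum_{j\le t}e^{-c(t-j)/\tau}\|x_j\|.\end{aligned}$$
The second term accounts for the gradients received during the warm-up.

Each of $s^{-2}$, $\tau$, $\gamma L\tau$ and $\eta L/\sigma$ is at most $\kappa$. Choose $C_0$ so that $e^{-cn_0/\tau}\le\kappa^{-5}$. Young's convolution inequality then gives
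$$\|d\|_n\le C\kappa^2\rho^n\sigma\Xi/L+C\kappa^3R+C\kappa^{-3}\|x\|_n.$$
Substitute this into (24). For large $\kappa$, the last term is absorbed into the left side, and
$$\|x_n\|\le\rho^{-n}\|x\|_n\le\kappa^6\big(\rho^{-n}R+\sigma\Xi/L\big).$$
Since $\log\rho\ge c_0/(4\tau)$, this proves (13). $\square$

*Achievability in Corollary 2.* In the large-network limit, $\zeta_t=0$. For arbitrary $n_0$, start step 4 at $n'=\max\{n_0,\lceil C_0\tau\log\kappa\rceil\}$. That step uses the earlier rounds only through a bound on $\max_{t\le n'}\|w_t-w^*\|$. By (5), this maximum is at most $\|w_0-w^*\|$ times a constant independent of $F$ and $q$. Hence (14) holds with $r=c_0/(4\tau)$ and a sufficiently small $R_0$. $\square$

### E. Proof of Theorem 2

Suppose that (14) holds for $q=3$ with some $r>0$. Throughout this proof, $H=H_{\rm G}$.

*1) Rescaling.* Let $F\in\mathcal F_{\mu,L}$ have minimizer $0$. Run the large-network limit on $\varepsilon^2F(\cdot/\varepsilon)$ from $\varepsilon w_0$, divide the iterates by $\varepsilon$, and let $\varepsilon\to0$. By (8) and induction on $t$, they converge to the solution of
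$$w_{t+1}=w_t-\gamma\,\mathbf 1\{t\ge n_0\}\sum_{j\le t}H_{t,j}g_j\tag{26}$$
with $g_j=\nabla F(w_j)$. This solution is therefore $O(e^{-rt})$ for every such $F$ on $\mathbb R^3$ and every $w_0$.

*2) Finitely many gradients can be prescribed freely.* By (7) and (9), $\sum_jH_{t,j}\to1$. Let $n_1$ be the first $t\ge n_0$ at which this sum is nonzero.

*Claim.* Let $F_0\in\mathcal F_{2\mu,L/2}$ on $\mathbb R^2$ have minimizer $0$. Suppose that $(w_t,g_t)$ satisfies (26), and that $g_t=\nabla F_0(w_t)$ outside a finite set $I$ of times larger than $n_1$. Then $w_t=O(e^{-rt})$.

We use the third coordinate as a clock. Let $x_t$ solve (26) for the scalar loss $\lambda x^2/2$ with $x_0=1$. Then $x_t=1$ for $t\le n_1$. For $t\ge n_1$, $x_t$ is a polynomial in $\lambda$ of degree exactly $t-n_1$, because $H_{t,t}>0$. We may thus choose $\lambda\in(2\mu,L/2)$ so that the values $x_t$, $t\ge n_1$, are distinct and nonzero.

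By step 1, $x_t\to0$. Hence there is $\Delta>0$ such that each $x_t$ with $t\in I$ is at distance more than $2\Delta$ from $0$ and from every other $x_j$.

Let $\varphi$ be a smooth function supported in the unit ball of $\mathbb R^3$, with $\varphi(0)=1$. For $\Lambda>0$, put $Y_t=(w_t,\Lambda x_t)$. For $Y=(w,x)$, define
$$F(Y)=F_0(w)+\frac\lambda2x^2+\sum_{t\in I}\varphi\Big(\frac{Y-Y_t}{\Lambda\Delta}\Big)\big\langle g_t-\nabla F_0(w_t),\,w-w_t\big\rangle.$$
The Hessian of the sum is uniformly $O(1/\Lambda)$, so $F\in\mathcal F_{\mu,L}$ for large $\Lambda$. Its minimizer is $0$, and $\nabla F(Y_t)=(g_t,\lambda\Lambda x_t)$ for every $t$. Thus $(Y_t)$ solves (26) for $F$, and step 1 proves the Claim.

*3) The characteristic function.* Put $A_\lambda(z)=1-z+\gamma\lambda zH(z)$. We show that
$$r\le b^2/2,\qquad A_\lambda(z)\ne0\quad\text{for }|z|<e^r,\ \lambda\in[2\mu,L/2].\tag{27}$$

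Let $z_*=e^{b^2/2}$. The Gaussian tail bound $p_n\le\min\{1,1/(b\sqrt n)\}z_*^{-n}$ gives
$$\log H(z_*)\le\sum_{n\ge1}\frac1n\min\{1,nb^2\}\min\Big\{1,\frac1{b\sqrt n}\Big\}\le C.$$
Hence $|H|\le C_H$ on $|z|\le z_*$, for a universal $C_H$. On the other hand, $H_n\ge H_0p_n/n$ and $p_n^{1/n}\to1/z_*$. The radius of convergence of $H$ is therefore exactly $z_*$.

Fix $j>n_1$, and solve (26) along one axis with $w_0=0$ and $g_t=\lambda w_t+\mathbf 1\{t=j\}$. The Claim gives $w_t=O(e^{-rt})$. The partial sums of $g$ thus satisfy $G_t=G_\infty+O(e^{-rt})$. Since $g_t=0$ for $t<j$, (10) gives
$$w_{t+1}=-\gamma\sum_{i\le t}H_{t-i}\varrho_iG_i\longrightarrow-\gamma G_\infty,$$
so $G_\infty=0$.

Let $W,G,\tilde G$ be the generating functions of $w_{j+t}$, $G_{j+t}$ and $\varrho_{j+t}G_{j+t}$ for $t\ge0$. They are analytic in $|z|<e^r$ and satisfy
$$W=-\gamma zH\tilde G,\qquad (1-z)G=1+\lambda W,\qquad \tilde G(0)=\varrho_j\ne0.$$
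Thus $H$ extends meromorphically to $|z|<e^r$. If $e^r>z_*$, boundedness of $H$ would exclude poles on $|z|=z_*$, and $H$ would be analytic in a larger disk. This is impossible, so $r\le b^2/2$.

Eliminating $W$ gives
$$A_\lambda G=1-\gamma\lambda zH(\tilde G-G).\tag{28}$$
Suppose that $A_\lambda(z_0)=0$ with $|z_0|<e^r$. Choose a circle of radius between $|z_0|$ and $e^r$ on which $A_\lambda$ has no zero. In the $L^2$ norm on this circle,
$$\|\tilde G-G\|\le\sup_{i\ge j}|\varrho_i-1|\,\|G\|.$$
As $j\to\infty$, (28) shows that $\|G\|$ stays bounded. Hence $\tilde G-G\to0$ on the circle in $L^2$, and also at $z_0$ by Cauchy's formula. Evaluating (28) at $z_0$ gives $0=1$ in the limit. This proves (27).

*4) Large learning rates produce a cycle.* We show that
$$\gamma L\le C\max\{1,b^{-2/3}\}.\tag{29}$$
By (11),
$$H_0\ge1-e^{-b^2/2}\ge\tfrac13\min\{1,b^2\},\qquad H(-1)\ge H_0/2.$$
Since $A_{L/2}(0)=1$, (27) forces $A_{L/2}(-1)>0$. Therefore $\gamma LH_0<8$.

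Let $N\ge3$ be the least integer with $4\sin^2(\pi/N)\le\gamma LH_0/4$. Then $N\ge5$. Put $\omega=2\pi/N$. By minimality of $N$,
$$\lambda_0:=\frac{4\sin^2(\omega/2)}{\gamma H_0}\in\Big[\frac L{16},\frac L4\Big],\qquad\text{so}\qquad \gamma LH_0\le16\omega^2.$$
To obtain (29), it now suffices to prove $\omega^{3/2}\le C_1b$ for a universal $C_1$. Suppose that this fails for a large $C_1$.

Take $z=e^{-i\omega}$ and $\zeta=(1-\chi)z/(1-z)$. By (11),
$$J(z)=\frac{(1-z)H(z)}{H_0}=\exp\big(-\mathbb E\log(1+\zeta)\big).$$
We have $\operatorname{Re}\zeta\ge-1/2$, so $|\log(1+\zeta)|\le C\min\{|\zeta|,|\zeta|^{1/4}\}$. Also $|\zeta|\le Cb^2/(\omega\vartheta^2)$. Integrating over $\vartheta$ gives
$$\mathbb E|\log(1+\zeta)|\le Cb/\sqrt\omega\le C\omega/C_1.$$
The complex number $\lambda_1=\lambda_0/J(z)$ thus satisfies $|\lambda_1-\lambda_0|\le CL\omega/C_1$. Since $(1-z)^2=-4z\sin^2(\omega/2)$, it also satisfies $A_{\lambda_1}(z)=0$. Equivalently,
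$$e^{i\omega(t+1)}=e^{i\omega t}-\gamma\lambda_1\sum_{n\ge0}H_ne^{i\omega(t-n)}.\tag{30}$$

Put $m=L/32$ and $\alpha=(\lambda_1-m)/(L/2-m)$. Then $\alpha$ lies within $C\omega/C_1$ of the interval $[1/15,7/15]$. For large $C_1$,
$$\Big|\arg\frac{1-\alpha}{\alpha}\Big|<\frac\pi N.\tag{31}$$
Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathcal P$ be the regular polygon with vertices $\alpha e^{i\omega t}$. As in [13], define
$$F_0(w)=\frac L4|w|^2-\frac{L/2-m}{2}\operatorname{dist}(w,\mathcal P)^2.$$
Its gradient is $mw+(L/2-m)\operatorname{proj}_{\mathcal P}(w)$. Hence $F_0\in\mathcal F_{m,L/2}\subset\mathcal F_{2\mu,L/2}$, with minimizer $0$. By (31), $1-\alpha$ lies in the interior of the normal cone of $\mathcal P$ at $\alpha$. Therefore
$$\nabla F_0(w)=mw+(\lambda_1-m)e^{i\omega t}\qquad\text{for }w\text{ near }e^{i\omega t}.\tag{32}$$

Now solve (26) with $w_0=0$ and
$$g_t=mw_t+(\lambda_1-m)e^{i\omega t}\,\mathbf 1\{t>n_1\}.$$
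Let $\tilde w_t=w_t-e^{i\omega t}$. Subtracting (30) and using (7) gives
$$\tilde w_{t+1}=\tilde w_t-\gamma m\sum_{j\le t}H_{t-j}\tilde w_j+d_{t+1},\qquad |d_{t+1}|\le\epsilon_t\Big(1+\max_{j\le t}|\tilde w_j|\Big),$$
where $\epsilon_t\to0$. With $d_0=\tilde w_0$, the sequence $\tilde w$ is the convolution of $d$ with the Taylor coefficients of $1/A_m$. These coefficients are absolutely summable by (27). The bound on $d$ therefore shows first that $\tilde w$ is bounded, then that $d_t\to0$, and finally that $\tilde w_t\to0$.

By (32), $g_t=\nabla F_0(w_t)$ for all large $t$. This also holds for $t\le n_1$, where both sides vanish. The Claim gives $w_t\to0$, which contradicts $|w_t|\to1$. This proves (29).

*5) Conclusion.* If $b^2\le\kappa^{-3/4}$, the theorem follows from (27). Otherwise, (29) gives $\gamma\mu\le C\kappa^{-3/4}$. Put $z_1=1+4C_H\gamma\mu$, which is at most $2$ for large $\kappa$. If $z_1<e^r$, then $H(z_1)\le C_H$ and
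$$A_{2\mu}(z_1)\le0<A_{2\mu}(1).$$
This gives a zero of $A_{2\mu}$ in $(1,z_1]$, contrary to (27). Hence $r\le\log z_1\le C\kappa^{-3/4}$. $\square$
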